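# Nonsummable step size increments and the perturbed reflected forward–backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed reflected forward–backward algorithm of Tan, Shehu, Li and Qin lets its step size grow by $\xi_n$ at iteration $n$, under the customary condition $\sum\xi_n<\infty$. We show that for Hölder continuous operators this condition must be reversed. Let $\{\xi_n\}$ be positive, nonincreasing and $O(1/n)$, and let $0<\nu<1$. The algorithm converges weakly to a solution, from all initial data, for all solvable monotone inclusions in Hilbert spaces with a $\nu$-Hölder forward operator if and only if $\nu>1/2$ and $\sum\xi_n=\infty$. For convex minimization with $1/2<\nu<1$, the exact condition is $\sum\sqrt{\xi_n/n}=\infty$. The published convergence theorem for uniformly continuous operators is therefore false as stated.

**MSC:** 47J25, 65K15, 90C25

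**Keywords:** Monotone inclusion; Reflected forward–backward algorithm; Self-adaptive step size; Hölder continuity

## 1. Introduction

Consider, in a real Hilbert space $\mathcal H$, the problem

$$\text{find }x^*\in\mathcal H\text{ such that }0\in Ax^*+Bx^*,\tag{IP}$$

with $A$ maximal monotone and $B:\mathcal H\to\mathcal H$ monotone and continuous.

For Lipschitz $B$, one can use Tseng's method [2], the forward-reflected-backward method [3], or the reflected method [4,5]. The Lipschitz constant can be replaced by a secant estimate, and it is common to let the step size recover by summable increments $\xi_n$ [6,7]. Tan, Shehu, Li and Qin [1] combined such a rule with a corrected reflected step. In the indexing of Algorithm 1 below, their rule is

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|y_n-x_n\|}{\|By_n-Bx_n\|},\ \lambda_n+\xi_n\Big\},\qquad y_n=2x_{n-1}-x_{n-2}.\tag{1}$$

Their Theorem 3.5 asserts weak convergence for uniformly continuous $B$ and summable $\{\xi_n\}$. Its proof uses a lemma, quoted from [7], stating that $\lim\lambda_n>0$. This is true for Lipschitz $B$, but we shall see that it fails in general.

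Rule (1) has an unusual feature. Its secant is taken along the *second* difference $x_n-2x_{n-1}+x_{n-2}$, which can be arbitrarily short while the iterates travel at full speed. A tiny irregularity of $B$ can therefore reduce the step size far from any solution. The increments oppose this effect, because raising the step size at constant speed creates a second difference of order $\xi_n$. This suggests a question: *how large must the increments be for the algorithm to converge?*

Fix $\mu\in(0,1/5)$ and positive nonincreasing increments $\xi_n=O(1/n)$. Our answer has three parts.

(i) For $1/2<\nu<1$, weak convergence to a solution holds for all solvable problems with $\nu$-Hölder $B$, and all initial data, exactly when $\sum\xi_n=\infty$.

(ii) For convex minimization and the same exponents, it holds exactly when $\sum\sqrt{\xi_n/n}=\infty$.

(iii) For $\nu\le1/2$, no increments guarantee convergence for (IP). A counterexample exists in $\mathbb R^5$ for every choice of the parameters.

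Thus $\xi_n=1000/n$ satisfies both (i) and (ii). The sequence $1000/n^{1.05}$, used in [1] on Lipschitz test problems, satisfies neither.

The closest results that we know are the following. With a linesearch, Tseng [2] and Muñoz García and Roldán [8] treat non-Lipschitz $B$. Zhang [9] gives rates for Tseng's method with Hölder operators. Without a linesearch, Shehu [10] treats Lipschitz variational inequalities, and Ou, Themelis and Latafat [11] treat locally Lipschitz ones in finite dimensions. Oikonomidis et al. [12] treat locally Hölder gradients in finite-dimensional convex minimization. Part (i) covers general inclusions in Hilbert spaces and uses neither a linesearch nor the Hölder parameters. We know of no earlier result in which nonsummability of the increments is necessary.

The distinction between (i) and (ii) has its origin in the conditions $\sum\lambda_n^2=\infty$ and $\sum\lambda_n=\infty$ of Brézis and Lions [13] for the proximal point algorithm. Our basic energy inequality is of the kind used in [3,14]. Constructing examples by extending a monotone set of pairs is familiar from performance estimation [15].

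Section 2 fixes notation, Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

## 2. Preliminaries

We call $B$ **$\nu$-Hölder** if, for some $L>0$,

$$\|Bx-By\|\le L\big(\|x-y\|+\|x-y\|^\nu\big)\qquad\forall x,y\in\mathcal H.$$

Such operators are uniformly continuous and include all Lipschitz operators. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $\Delta u_n=u_n-u_{n-1}$. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 2.1** ([16]). *Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximal monotone operator. For $A,B$ as in (IP), $A+B$ is maximal monotone, so its graph is sequentially weak–strong closed.*

**Lemma 2.2** ([17]). *Let $Z\ne\emptyset$. If $\|x_n-z\|$ converges for every $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

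Expanding squares gives $\|u-v\|^2\ge\frac12\|u\|^2-\|v\|^2$ and

$$\langle u-v,d\rangle\le0\ \Longrightarrow\ \|u\|^2\le\|v\|^2+\|u-d\|^2-\|v-d\|^2.\tag{2}$$

## 3. Main results

### 3.1. Weak convergence analysis

> **Algorithm 1** ([1]). Choose $x_{-1}=x_0\in\mathcal H$, $\lambda_1>0$, $\mu\in(0,1/5)$ and $\xi_n\ge0$. Put $p_0=0$. For $n\ge1$, compute
> $$y_n=2x_{n-1}-x_{n-2},\qquad x_n=J_{\lambda_nA}(x_{n-1}-\lambda_nBy_n+p_{n-1}),\qquad p_n=\lambda_n(By_n-Bx_n),$$
> and define $\lambda_{n+1}$ by (1), where the quotient is $+\infty$ if its denominator vanishes.

**Remark 3.1.** The indices of $y,\lambda,\xi$ are shifted by one from [1]. We read the case distinction printed in [1, (9)] as a test of the denominator, as inequality (11) of that paper requires.

**Assumption 3.2.**

(i) (IP) has a solution, and $B$ is $\nu$-Hölder with $1/2<\nu<1$.

(ii) $\{\xi_n\}$ is positive and nonincreasing, and $\sup_n n\xi_n<\infty$.

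This assumption holds throughout Section 3. It gives $\lambda_n\le C\log n$ for $n\ge2$. Put

$$d_n=\Delta x_n,\quad \delta_n=\Delta d_n=x_n-y_n,\quad e_n=By_n-Bx_n,\quad q_n=\Delta p_n/\lambda_n,\quad S_n=1+\sum_{i\le n}\|d_i\|^2.$$

By the definition of the resolvent,

$$w_n:=-d_n/\lambda_n-q_n\in(A+B)x_n.\tag{3}$$

Call $n$ a **cut** if $\lambda_{n+1}<\lambda_n+\xi_n$. At a cut, $\lambda_{n+1}\|e_n\|=\mu\|\delta_n\|>0$. Call $n$ **good** if $\|p_n\|\le\|\delta_n\|/5$, and **bad** otherwise. If $n$ is bad, then $\lambda_{n+1}<5\mu\lambda_n$. Comparing the total decrease of the step sizes with their total increase gives

$$\sum_{i\le n,\ i\text{ bad}}\lambda_i\le C\log n.\tag{4}$$

Since $\{\lambda_n\}$ need not converge, we first control the indices at which it is large.

**Lemma 3.3.** *For all large $n$ with $\lambda_n\ge(\log n)^{-1/2}$,*

$$\|\delta_n\|+\|p_n\|\le S_{n-1}^{1/2}\exp\big(-(\log n)^{1/5}\big).$$

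**Proof.** Let $\ell=\log n$, and consider only indices in $[n-\sqrt n,n]$. The increments there sum to $O(n^{-1/2})$, so $\frac12\ell^{-1/2}\le\lambda_i\le C\ell$. Put $\rho_i=\lambda_i/\lambda_{i-1}$. The product of the ratios exceeding $1$ is at most $2$, and the product of the others is at least $c\ell^{-3/2}$. Hence $\sum|1-\rho_i|\le C\log\ell$, and there are $O(\log\ell)$ bad indices.

Call $i<n$ *severe* if $\|p_i\|>\frac45\|\delta_i\|$. Then $\rho_{i+1}<1/4$, so the number $s$ of severe indices satisfies $2^s\le C\ell^{3/4}$.

Put $D_i=\|d_i\|+\|p_i\|+\|p_{i-1}\|$ and $z_i=d_i+\Delta p_i=-\lambda_iw_i$. Monotonicity of $A+B$ gives

$$\langle z_i-\rho_iz_{i-1},d_i\rangle\le0.\tag{5}$$

We bound the growth of $D_i$ in three situations.

*(a) All indices in $(a,b]$ are good.* Apply (2) to (5), using $d_i-\rho_iz_{i-1}=\delta_i-\Delta p_{i-1}+(1-\rho_i)z_{i-1}$. This gives

$$\|z_i\|^2\le(1+C|1-\rho_i|)\|z_{i-1}\|^2+\|\Delta p_i\|^2+2\|\Delta p_{i-1}\|^2-\tfrac12\|\delta_i\|^2.$$

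Summed over $(a,b]$, the terms in $\Delta p$ are at most $CD_a^2+\frac{12}{25}\sum\|\delta_i\|^2$. Gronwall's inequality therefore bounds both $\|z_b\|^2$ and $\sum\|\delta_i\|^2$, and

$$D_b\le C\exp\Big(C\sum_{a<i\le b}|1-\rho_i|\Big)D_a.$$

*(b) The index $i<n$ is not severe.* By (5), $\|d_i\|\le3D_{i-1}+\frac45(\|d_i\|+\|d_{i-1}\|)$. Hence $D_i\le CD_{i-1}$.

*(c) Any index.* Monotonicity of $A$ between $x_i$ and $x_{i-1}$ gives

$$\|d_i\|\le\|p_{i-1}\|+\lambda_i\|w_{i-1}\|+\lambda_i\|By_i-Bx_{i-1}\|\le C\ell\big(D_{i-1}+D_{i-1}^{1/2}\big).$$

For $i<n$, rule (1) gives $\|p_i\|\le C\ell^{3/2}\|\delta_i\|$, so $D_i\le\ell^C(D_{i-1}+D_{i-1}^{1/2})$. For $i=n$ we use $\|p_n\|\le C\ell(\|\delta_n\|+\|\delta_n\|^{1/2})$ instead.

Let $R=S_{n-1}^{1/2}$. At least $\sqrt n/2$ indices $k<n$ have both $k-1$ and $k$ good. By averaging, one of them satisfies $D_k\le CRn^{-1/4}$. Propagate this bound to $n$, using (a) on good runs, (c) at severe indices and at $n$, and (b) elsewhere.

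If $D\le KRn^{-t}$ with $K\ge1$, then $D+D^{1/2}\le2KRn^{-t/2}$. So the exponent of $n$ is halved at most $s+2$ times, and

$$\|\delta_n\|+\|p_n\|\le R\exp\big(C(\log\ell)^2-2^{-s-4}\ell\big)\le R\exp\big(C(\log\ell)^2-c\ell^{1/4}\big).\qquad\square$$

**Lemma 3.4.** *We have $\sum(\|d_n\|^2+\|p_n\|^2+\lambda_n^2\|w_n\|^2)<\infty$, and $\|x_n-x^*\|$ converges for every solution $x^*$.*

**Proof.** Put $V_n=\|x_n+p_n-x^*\|^2$. Since $\Delta(x_n+p_n)=-\lambda_nw_n$ and $\langle w_n,x_n-x^*\rangle\ge0$, (2) gives

$$V_n\le V_{n-1}+\|p_n\|^2-\|d_n-p_{n-1}\|^2\le V_{n-1}+\|p_n\|^2+\|p_{n-1}\|^2-\tfrac12\|d_n\|^2.\tag{6}$$

Let $\beta_n=(\|p_n\|^2-\|\delta_n\|^2/25)^+$, which vanishes at good indices. Then $\sum_{i\le n}\|p_i\|^2\le\frac4{25}S_n+\sum_{i\le n}\beta_i$. As $8/25<1/2$, summing (6) yields

$$S_n\le C\Big(1+\sum_{i\le n}\beta_i\Big).$$

For large bad $n$, we claim that $\beta_n\le C\lambda_n(\log n)^{-3/2}S_{n-1}$. If $\lambda_n\ge(\log n)^{-1/2}$, this follows from Lemma 3.3. Otherwise,

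$$\|p_n\|\le2L\lambda_n(\|\delta_n\|+\|\delta_n\|^{1/2})\le\|\delta_n\|/10+C\lambda_n^2,$$

so $\beta_n\le C\lambda_n^4$, which again proves the claim.

Grouping indices by $2^j\le\log n<2^{j+1}$, we see from (4) that $\sum_{n\text{ bad},\,n\ge2}\lambda_n(\log n)^{-3/2}<\infty$. Gronwall's inequality now bounds $S_n$ and $\sum\beta_n$. The series in the statement converges by (3), and $V_n$ converges by (6). $\square$

**Lemma 3.5.** *We have $q_n\to0$, and $\|w_n\|$ has a finite limit $r$. If $r>0$, then $\sum\chi_n<\infty$, where*

$$\chi_n=\lambda_n^2+|\Delta\lambda_n|^{2\nu}+\|q_n\|^2+\|\Delta w_n\|^2+\big|\Delta\|w_n\|\big|.$$

**Proof.** For large $n$ we have $\|\delta_n\|\le1$, so $\|e_n\|\le C\|\delta_n\|^\nu$. If $\lambda_n\ge\lambda_{n-1}$, then $\|p_{n-1}\|/\lambda_n\le\|e_{n-1}\|$. Otherwise $n-1$ is a cut, and $\|p_{n-1}\|/\lambda_n=\lambda_{n-1}\|e_{n-1}\|^2/(\mu\|\delta_{n-1}\|)$. Hence

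$$\|q_n\|\le C\big(\|\delta_n\|^\nu+\|\delta_{n-1}\|^\nu+\lambda_{n-1}\|\delta_{n-1}\|^{2\nu-1}\big).\tag{7}$$

This tends to $0$. For indices with $\lambda_{n-1}>1$, use Lemma 3.3 and $\lambda_{n-1}\le C\log n$.

Let $\alpha_n=\|\Delta w_n+q_n\|$. Monotonicity gives $\langle\Delta w_n,w_n+q_n\rangle\le0$, so (2) yields

$$\|w_n\|^2+\alpha_n^2\le\|w_{n-1}\|^2+\|q_n\|^2.\tag{8}$$

By (3), $\|\delta_n\|\le\lambda_n\alpha_n+\lambda_{n-1}\|q_{n-1}\|+|\Delta\lambda_n|\,\|w_{n-1}\|$. If $0\le t\le\min\{1,X+Y\}$ with $X,Y\ge0$, then $t^{2\nu}\le2X+4Y^{2\nu}$. Thus, for every $\varepsilon>0$,

$$\|\delta_n\|^{2\nu}\le\varepsilon(\alpha_n^2+\|q_{n-1}\|^2)+C_\varepsilon\big(\lambda_n^2+\lambda_{n-1}^2+|\Delta\lambda_n|^{2\nu}\big)(1+\|w_{n-1}\|^2).\tag{9}$$

Fix $r_0>0$, and let $\|w_n\|\ge r_0$ on an interval $[k,l]$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $l$, and sums run over $k<n\le l$. Lemma 3.4 gives $\lambda_k^2+\sum\lambda_n^2=o(1)$. Moreover,

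$$\sum|\Delta\lambda_n|^{2\nu}\le\sum|\Delta(\lambda_n^{2\nu})|\le\lambda_k^{2\nu}+4\sum\lambda_n^{2\nu-1}\xi_{n-1}=o(1).$$

The last step is Hölder's inequality, since $\{\xi_n\}\in\ell^p$ for every $p>1$.

Put $M=\max_{[k,l]}\|w_n\|^2$. With $\varepsilon$ small, (7) and (9) give

$$\sum\|q_n\|^2\le\tfrac12\sum\alpha_n^2+o(1)(1+M).\tag{10}$$

Together with (8), this yields

$$\|w_l\|^2+\tfrac12\sum\alpha_n^2\le\|w_k\|^2+o(1)(1+M).\tag{11}$$

Applying (11) on the subinterval that ends at the maximum gives $M\le(1+o(1))\|w_k\|^2+o(1)$.

Suppose that $\liminf\|w_n\|<r_0<\limsup\|w_n\|$. Whenever $\|w_{k-1}\|<r_0\le\|w_k\|$, (8) gives $\|w_k\|^2\le r_0^2+o(1)$. The bound on $M$ then forces $\limsup\|w_n\|\le r_0$, a contradiction. So $\|w_n\|\to r\in[0,\infty]$.

If $r>0$, we may let $l\to\infty$. Then $r<\infty$, and (10), (11) make the first four terms of $\chi_n$ summable. Finally, $\|w_n\|^2$ has bounded variation by (8), and hence so does $\|w_n\|$. $\square$

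The next lemma is the main step. If the residual does not vanish, the orbit must keep turning, which interrupts the cuts. Resuming them has a cost, and the total cost is finite.

**Lemma 3.6.** *If $r>0$, then $\sum\xi_n<\infty$. If also $\sum\lambda_n<\infty$, then $\sum\sqrt{\xi_n/n}<\infty$.*

**Proof.** All indices below are large. We have $\lambda_i\to0$ and $\|d_i\|/\lambda_i\to r$. At a cut, $\mu\|\delta_i\|\le C\lambda_{i+1}\|\delta_i\|^\nu$. Since $1/(1-\nu)\ge1+2\nu$, it follows that

$$\|\delta_i\|\le C\lambda_{i+1}^{1+2\nu},\qquad\|e_i\|\le C\lambda_{i+1}^{2\nu}\qquad\text{at every cut }i.\tag{12}$$

*Step 1: runs of cuts are short.* Suppose that $n,\dots,b$ are cuts, $h=\lambda_n$, and $\lambda_{i+1}\le\lambda_i+h$ on $[n,b]$. We claim that, for $n\le i\le b$,

$$h/2\le\lambda_i\le2h,\qquad\|d_i-d_n\|\le C(i-n)h^{1+2\nu},\qquad(b-n)h\le C.\tag{13}$$

Fix $M>0$ and use induction while $(i-n)h\le M$. If $\lambda_{i-1}\le2h$, then $\lambda_{i+1}\le4h$, and (12) gives the second inequality. Thus $\|d_i-d_n\|=o(h)$, because $2\nu>1$. This gives $\lambda_i=(1+o(1))h$ and $\|x_i-x_n\|\ge(i-n)rh/2$. Choosing $M$ large compared with the diameter of $\{x_i\}$ proves (13).

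There are infinitely many cuts, since $\lambda_i\to0$. There are also infinitely many non-cuts. Otherwise (13) would fail at a large $n$ with $\lambda_n=\max_{i\ge n}\lambda_i$.

*Step 2: episodes.* The large indices therefore split into *episodes* $E=[a,b]$, each consisting of non-cuts $a,\dots,n-1$ followed by cuts $n,\dots,b$. For each episode put

$$h=\lambda_n,\qquad\sigma=\xi_{n-1}/h.$$

Since $\xi_i\le\xi_{n-1}\le h$ for $i\ge n$, (13) applies. The step sizes form a concave sequence on $[a,n]$, so their average there is at least $h/2$. Also $(n-a)\xi_{n-1}\le h$. Consequently,

$$h|E|\le2\sum_E\lambda_i,\qquad h^2|E|\le4\sum_E\lambda_i^2,\qquad h|E|\le h/\sigma+C.\tag{14}$$

From $\|d_n\|-\|d_{n-1}\|\le\|\delta_n\|$, (3) and (12), we obtain

$$\sigma\le C\big(h+\chi_n+\|q_n\|+\|q_{n-1}\|\big).\tag{15}$$

*Step 3: a sharper bound.* We show that

$$\sum_{i=n-2}^b\lambda_i\ge2\lambda_{n-3}\quad\Longrightarrow\quad\sigma\le C\Big(h+\sum_{i=n-3}^b\chi_i\Big).\tag{16}$$

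Let $m\ge n$ be the least index with $\sum_{i=n-2}^m\lambda_i\ge2\lambda_{n-3}$. Put

$$\kappa=\max\{\lambda_{n-3},\lambda_{n-2},h\},\qquad\eta=\kappa^{2\nu}+\sum_{i=n-3}^b\chi_i,\qquad\tau=d_n/\|d_n\|.$$

Then $\kappa\le\sum_{i=n-2}^m\lambda_i\le4\kappa$.

Call a nonzero vector *aligned* if its unit direction is $\tau+O(\sqrt\eta)$. The vectors $d_i$ and $-w_i$ are aligned for $n-3\le i\le m$. For $i\le n$ this follows from (3) and the definition of $\chi_i$. For $i>n$ it follows from (13), which gives $\|d_i-d_n\|\le C\kappa h$.

Hence $y_{n-1}-x_{n-2}$, $x_m-x_{n-1}$ and $x_m-x_{n-2}$ are aligned. So is

$$x_m-y_{n-2}=\sum_{i=n-2}^md_i-d_{n-3},$$

because the choice of $m$ makes $\sum_{i=n-2}^m\|d_i\|-\|d_{n-3}\|\ge c\kappa$.

These points lie within $O(\kappa)$ of each other, so the values of $B$ at them differ by $O(\sqrt\eta)$. Put $\phi(x)=\langle Bx,\tau\rangle$. Monotonicity of $B$ gives

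$$\phi(x_{n-2})\le\phi(y_{n-1})+C\eta,\qquad\max\{\phi(x_{n-1}),\phi(y_{n-2})\}\le\phi(x_m)+C\eta.$$

Let $\tau'$ be the unit direction of $x_m-x_{n-2}$. Monotonicity of $A$ gives

$$\langle Bx_m-Bx_{n-2},\tau'\rangle\le\langle w_m-w_{n-2},\tau'\rangle=\|w_{n-2}\|-\|w_m\|+O(\eta)\le C\eta.$$

So $\phi(x_m)\le\phi(x_{n-2})+C\eta$. Combining these inequalities,

$$\langle e_{n-1},\tau\rangle\ge-C\eta,\qquad\langle e_{n-2},\tau\rangle\le C\eta.$$

We also have $\langle p_{n-2},\tau\rangle\le Ch\eta$. This is immediate if $n-2$ is not a cut, since then $\lambda_{n-2}\le h$. If it is a cut, (12) gives $\|p_{n-2}\|\le C\kappa h^{2\nu}\le Ch\kappa^{2\nu}$.

Now take the inner product with $\tau$ in the identity

$$\lambda_{n-1}w_{n-1}-\lambda_nw_n=\delta_n+p_n-2p_{n-1}+p_{n-2}.$$

The left side gives $\xi_{n-1}\|w_n\|+O(h\eta)$. The right side gives at most $Ch\eta$, by (12) and the preceding bounds. Thus $\sigma\le C\eta$. Since $\kappa^{2\nu}\le C(h+\sum_{i=n-2}^n|\Delta\lambda_i|^{2\nu})$, this proves (16).

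*Step 4: summation.* We claim that

$$\sigma h|E|\le C\sum_{i=a-2}^b\chi_i.\tag{17}$$

There are three cases.

- If $\sigma\le h$, use the second inequality of (14).
- If $\sigma>h$ and the hypothesis of (16) holds, then $h|E|\le C$. Use (16) and (14).
- If the hypothesis of (16) fails, then $a\ge n-2$, since otherwise $\lambda_{n-2},\lambda_{n-1},\lambda_n$ all exceed $\lambda_{n-3}$. Hence $h|E|\le4\lambda_{n-3}$. By (15), $\sigma\lambda_{n-3}\le C(\chi_{n-3}+\chi_{n-1}+\chi_n)$.

Let $i\in E$. If $2i\ge n$, then $\xi_{2i}\le\sigma h$. If $2i<n$, then $i,\dots,2i-1$ are non-cuts, so $\xi_{2i}\le\lambda_{2i}/i$. Therefore (17) and $\sum\lambda_i^2<\infty$ give $\sum\xi_{2i}<\infty$. By monotonicity, $\sum\xi_i<\infty$.

*Step 5: the second assertion.* Since $\xi_i=O(1/i)$, at least $cj\lambda_j$ indices up to $j$ have step size at least $\lambda_j/2$. Thus $j\lambda_j^3\le C$. Then $\|\delta_j\|\le Cj^{-1/3}$, and (7), (15) give $\sigma\le C(\chi_n+a^{-1/6})$. Using $\sum_Ei^{-1/2}\le2|E|/\sqrt b$, we get

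$$\sum_{i\in E}\sqrt{\frac{\sigma h}{i}}\le h|E|+\sigma\frac{|E|}b\le C\Big(\sum_E\lambda_i+\chi_n+\sum_Ei^{-7/6}\Big).$$

This is summable over the episodes when $\sum\lambda_i<\infty$. The indices with $2i<n$ contribute at most $\sum\sqrt{\lambda_{2i}}/i<\infty$ to $\sum\sqrt{\xi_{2i}/i}$. Hence the last series converges, and so does $\sum\sqrt{\xi_i/i}$. $\square$

**Theorem 3.7.** *Under Assumption 3.2, if $\sum\xi_n=\infty$, then $w_n\to0$ and $\{x_n\}$ converges weakly to a solution of (IP).*

**Proof.** Lemmas 3.5 and 3.6 give $w_n\to0$. By (3) and Lemma 2.1, every weak cluster point is a solution. Apply Lemmas 3.4 and 2.2. $\square$

### 3.2. Application to convex minimization

Let $A=\partial f$ and $B=\nabla g$, where $f$ is proper, lower semicontinuous and convex, and $g$ is convex and differentiable.

**Theorem 3.8.** *Under Assumption 3.2, if $\sum\sqrt{\xi_n/n}=\infty$, then $w_n\to0$ and $\{x_n\}$ converges weakly to a minimizer of $f+g$.*

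**Proof.** Suppose that $r>0$. Since $w_n\in\partial(f+g)(x_n)$, for large $n$ we have

$$(f+g)(x_{n-1})-(f+g)(x_n)\ge\lambda_n\langle w_n,w_n+q_n\rangle\ge\lambda_nr^2/2.$$

As $f+g$ is bounded below, $\sum\lambda_n<\infty$. This contradicts Lemma 3.6. So $r=0$, and we conclude as before. $\square$

This theorem allows some summable increments, such as $\xi_n=1/(n\log^2(n+1))$.

## 4. Counterexamples

In each example we prescribe $x_n$, $\lambda_n$ and $B$, with $Bx_n=0$, so that (1) holds. We then check that the pairs $(x_n,w_n)$ given by (3), together with a pair $(x_\infty,0)$, form a monotone set. Any maximal monotone extension $A$ of this set makes $\{x_n\}$ the orbit of Algorithm 1. The point $x_\infty$ is then a solution, because we also arrange $Bx_\infty=0$.

We use the identity

$$2\langle su-tv,u-v\rangle=(s+t)\|u-v\|^2+(s-t)(\|u\|^2-\|v\|^2).\tag{18}$$

**Example 4.1** (exponent $1/2$). *For every $\mu\in(0,1/5)$, $\lambda_1>0$ and $\xi_n\ge0$, there is a solvable problem in $\mathbb R^5$, with $1/2$-Hölder $B$, on which Algorithm 1 does not converge from some $x_0$.*

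**Proof.** Identify $\mathbb R^5$ with $\mathbb C\times\mathbb R^3$. Let $\lambda_2=\lambda_1+\xi_1$ and $\lambda_n=2\lambda_2/n$ for $n\ge2$. Define

$$u_1=1,\qquad u_n=\frac{u_{n-1}}{1+\mathrm i/n+1/n^2}\ \ (n\ge2),\qquad v_n=\frac{(\mathrm i+1/n)u_n}{2\lambda_2},\qquad u_0=u_1+\lambda_1v_1.$$

Then $\Delta u_n=-\lambda_nv_n$. The moduli $|u_n|$ decrease to a positive limit while the arguments wind forever, so $\{u_n\}$ does not converge.

Also $0<|\Delta^2u_n|\le Cn^{-2}$ for $n\ge2$. Indeed, $|\Delta u_n|$ strictly decreases for $n\ge2$, and $v_2/v_1$ is not real. With $u_\infty=v_\infty=0$, (18) gives

$$\langle v_m-v_n,u_m-u_n\rangle\ge cm^{-3}\qquad(1\le m<n\le\infty).\tag{19}$$

For $n\le2m$, use the first term of (18) and $|u_m-u_n|\ge c/m$. For $n>2m$, use the second term.

Let $f_n$ run cyclically through the standard basis of $\mathbb R^3$. Put

$$x_n=(u_n,t_nf_n),\qquad B(u,t)=\big(0,-M\sqrt{\max\{-t,0\}}\,\big),$$

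where $t_n>0$ and the last expression is taken coordinatewise. This $B$ is monotone and $1/2$-Hölder. We have $Bx_n=0$ and $e_1=0$, and $\|e_n\|=M\sqrt{t_{n-2}}$ for $n\ge2$. So (1) holds provided that

$$t_{n-2}=\Big(\frac{\mu}{M\lambda_{n+1}}\Big)^2\big(|\Delta^2u_n|^2+t_n^2+4t_{n-1}^2+t_{n-2}^2\big)\qquad(n\ge2).$$

Fix $\varepsilon\in(0,1)$. For large $M$, the right side defines an order-preserving map of the set $\{0\le t_n\le\varepsilon(n+1)^{-2}\}$ into itself. Iterating it from $0$ gives a positive solution.

Now $\|p_n\|\le\mu\lambda_n\|\delta_n\|/\lambda_{n+1}\le Cn^{-2}$. Hence $w_n=(v_n,\omega_n)$ with $\|\omega_n\|\le C/n$, where $C$ does not depend on $\varepsilon$ or $M$. The last three coordinates change the inner product in (19) by at most $C\varepsilon m^{-3}$. For small $\varepsilon$ the required set is therefore monotone, with $x_\infty=0$. $\square$

In this example $\lambda_n\to0$. It thus contradicts both Lemma 3.3 and Theorem 3.5 of [1].

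For larger exponents, we start from a proximal point orbit and add one coordinate that triggers the cuts.

**Lemma 4.2.** *Let $\lambda_n>0$, let $u_0,u_1,\dots,u_\infty$ lie in a Hilbert space $\mathcal K$, and put $v_n=-\Delta u_n/\lambda_n$ and $v_\infty=0$. Suppose that*

*(i) $\lambda_{n+1}\le\lambda_n+\xi_n$, with strict inequality only if $n\ge2$ and $\Delta^2u_n=0$;*

*(ii) $\varepsilon_m:=\inf_{m<n\le\infty}\langle v_m-v_n,u_m-u_n\rangle>0$ for every $m\ge1$.*

*Then there is a solvable problem on $\mathcal K\times\mathbb R$ for which Algorithm 1 has step sizes $\lambda_n$ and iterates $(u_n,t_n)$ with $t_n\downarrow0$. Its operator $B$ is the gradient of a convex function and is $\nu$-Hölder for every $\nu<1$.*

**Proof.** For $n\ge2$, put

$$M_n=\mu/\lambda_{n+1},\qquad s_n=t_{n-2}-2t_{n-1},\qquad\beta_n=M_n(s_n+t_n).$$

Set $\beta_0=\beta_1=0$ and $\omega_n=(t_{n-1}-t_n+\lambda_n\beta_n-\lambda_{n-1}\beta_{n-1})/\lambda_n$. Choose the numbers $t_n\in(0,1)$ successively so small that

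$$t_{n+1}\le\frac{t_n}8,\quad M_{n+1}t_{n-1}\le\frac{M_nt_{n-2}}2,\quad M_nt_{n-2}^{1/n}\le2^{-n},\quad|\omega_n|\le1,\quad2t_n\le\varepsilon_n.$$

Then $s_n\downarrow0$ and $\beta_n\downarrow0$.

Let $\psi=0$ on $[0,\infty)$ and $\psi(-s_n)=-\beta_n$. Interpolate linearly, and let $\psi$ be constant on $(-\infty,-s_2]$. This function is a sum of nondecreasing ramps, the $n$th of height at most $M_nt_{n-2}$ and slope at most $2M_n$. Its $\nu$-Hölder seminorm is at most $\sum2M_nt_{n-2}^{1-\nu}<\infty$.

Put $B(u,t)=(0,\psi(t))$ and $x_n=(u_n,t_n)$. Then $Bx_n=0$ and $e_n=(0,-\beta_n)$. For $n\ge2$,

$$\frac{\mu\|\delta_n\|}{\|e_n\|}=\lambda_{n+1}\Big(1+\frac{\|\Delta^2u_n\|^2}{(s_n+t_n)^2}\Big)^{1/2}.$$

So (i) gives (1). Finally, $w_n=(v_n,\omega_n)$, and the last coordinate changes the inner products in (ii) by at most $2t_m\le\varepsilon_m$. Take $x_\infty=(u_\infty,0)$. $\square$

**Example 4.3** (stalling). *Let $\{\xi_n\}$ be positive and nonincreasing with $\sum\sqrt{\xi_n/n}<\infty$. For every $\lambda_1>0$, there is a solvable convex minimization problem in $\mathbb R^2$, with $B$ $\nu$-Hölder for all $\nu<1$, on which Algorithm 1 converges from some $x_0$ to a non-minimizer.*

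**Proof.** By condensation, $\sigma_j=(2^j\xi_{2^j})^{1/2}$ is summable. Put $h_j=2^{-j}\sigma_j$, which is nonincreasing, and choose $J\ge2$ with $h_J\le\lambda_1$. Split the indices into the blocks $[1,2^J)$ and $[2^j,2^{j+1})$, $j\ge J$.

Within the first block, let $\lambda_{n+1}=\lambda_n+\xi_n$. In block $j$, start with

$$\lambda_{2^j}=h_j,\qquad\lambda_{2^j+1}=h_j+\xi_{2^j}=h_j(1+\sigma_j).$$

Continue with positive increments, at most $\xi_n$, so small that $\lambda_n<h_j(1+2\sigma_j)$ throughout the block. Then $\sum\lambda_n<\infty$.

Let $v_1=1$, keep $\lambda_nv_n$ constant on each block, and set $v_{2^j}=v_{2^j-1}/(1+2^{-j})$. The sequence $v_n$ strictly decreases, and its limit is positive because $\prod(1+2\sigma_j)(1+2^{-j})<\infty$. Hence $u_n=-\sum_{i\le n}\lambda_iv_i$ decreases to a limit $\bar u$. With $u_\infty=\bar u-1$, both hypotheses of Lemma 4.2 hold.

It remains to choose $A$ as a subdifferential. Take a strictly convex $C^1$ function $\varphi$ with $\varphi'(u_n)=v_n$ for $1\le n\le\infty$. For fixed $m$, the quantities

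$$\varphi(u_m)-\varphi(u_n)-v_n(u_m-u_n),\qquad\varphi(u_n)-\varphi(u_m)-v_m(u_n-u_m)$$

have a positive lower bound over $m<n\le\infty$. In the proof of Lemma 4.2, also choose $t_m$ below this bound. With $w_\infty=0$, the Lipschitz convex function

$$f(x)=\sup_{1\le n\le\infty}\{\varphi(u_n)+\langle w_n,x-x_n\rangle\}$$

then satisfies $f(x_n)=\varphi(u_n)$ and $w_n\in\partial f(x_n)$. Take $A=\partial f$. The potential $g(u,t)=\int_0^t\psi$ vanishes for $t\ge0$. So the objective at the limit $(\bar u,0)$ equals $\varphi(\bar u)$, which exceeds the minimum $\varphi(u_\infty)$. $\square$

**Example 4.4** (summable increments). *Let $\{\xi_n\}$ be positive, nonincreasing and summable. There is a solvable problem in a separable Hilbert space, with $B$ $\nu$-Hölder for all $\nu<1$, on which Algorithm 1 has no weak limit for some $x_0$ and $\lambda_1$.*

**Proof.** We construct the data of Lemma 4.2. Data for the increments $\varepsilon\xi_n$ give data for $\xi_n$ when every $\lambda_n$ is divided by $\varepsilon$. We may therefore scale the increments down as much as we wish.

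*Step sizes.* Define $1/\theta_n=\min_{k\le n}(\xi_k^{-1/2}+n-k)$. Then $\theta_n^2\ge\xi_n$ and $0\le\Delta(1/\theta_n)\le1$. Separating $k\ge n/2$ from $k<n/2$ gives

$$\Theta:=\sum\theta_n^2\le2\sum\xi_n+2\sqrt{\xi_1}.$$

We shall choose a small number $s_0$, then a large number $K$, and finally scale the increments so that $K^2\Theta$ is sufficiently small. The constants $c,C$ below are independent of these choices.

Split the indices into consecutive blocks, a block starting at $a$ having $\lceil1/\theta_a\rceil$ elements. Set $\lambda_a=\theta_a$, and let $\lambda_{n+1}=\lambda_n+\xi_n$ within the block. The cuts are exactly the last indices of the blocks. We have $\theta_n\le\lambda_n\le4\theta_n$, and the step sizes in each block sum to at least $1$. Put $T_n=\sum_{i\le n}\lambda_i$.

*The orbit.* Regard $\mathcal K=\mathbb C\times L^2([0,1];\mathbb C)$ as a real Hilbert space. Let $Q(z,F)=(\mathrm iz,\ t\mapsto\mathrm itF(t))$, a skew-adjoint operator of norm $1$. Put $u_0=(1,1)/\sqrt2$ and $\gamma(t)=e^{-tQ}u_0$. Then $\|\gamma(t)\|=1$, $\|Q\gamma(t)\|^2=2/3$, and

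$$\|\gamma(t+s)-\gamma(t)\|^2=2-\cos s-\frac{\sin s}s\ge c\min\{s,1\}^2\qquad(s>0).\tag{20}$$

We require

$$\Delta u_n=-\lambda_nv_n,\qquad v_n=Qu_n+G_n,\qquad G_n=K\theta_nu_n+g_n.\tag{21}$$

At a cut, set $u_n=2u_{n-1}-u_{n-2}$ and let (21) define $g_n$. At other indices we prescribe $g_n$ and solve (21) for $u_n$. Before the first cut, take $g_n=0$. If $n$ is a cut and the next block has $k$ elements, take

$$g_{n+j}=\Big(1-\frac j{k-1}\Big)g_n\qquad(1\le j\le k-1).$$

Thus $g_{n-1}=0$ at every cut $n$, and hypothesis (i) of Lemma 4.2 holds.

We show by induction that

$$\|g_n\|\le C\theta_n,\qquad\|u_n-\gamma(T_n)\|\le CK\Theta<1/10.\tag{22}$$

At a cut, $\Delta v_n=-(\xi_{n-1}/\lambda_n)v_{n-1}=O(\theta_n)$. So $g_n=\Delta v_n-Q\Delta u_n-K\Delta(\theta_nu_n)=O(\theta_n)$. The constant here does not depend on earlier cuts, because $g_{n-1}=0$. This gives the first bound. Then (21) gives $u_n=e^{-\lambda_nQ}u_{n-1}+O(K\theta_n^2)$, and summing the errors gives the second.

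Consequently $1/2\le\|v_n\|\le2$ and $\|\Delta v_n\|\le C\lambda_n$. At non-cuts, $\|\Delta g_n\|\le C\theta_n^2$. For large $K$ we have $\langle v_n,u_n\rangle\ge\theta_n$, so $\|u_n\|$ decreases. By (18),

$$\langle\theta_mu_m-\theta_nu_n,u_m-u_n\rangle\ge\tfrac12\theta_m\|u_m-u_n\|^2\qquad(m<n).\tag{23}$$

*Monotonicity.* For $1\le m<n$, put $s=T_n-T_m$ and

$$P=\langle v_n-v_m,u_n-u_m\rangle=\langle G_n-G_m,u_n-u_m\rangle.$$

If $s\ge s_0$, then (20), (22) and (23) give $P\ge\theta_m(cKs_0^2-C)\ge\theta_m$.

Now let $s<s_0\le1/2$. The interval $(m,n]$ contains at most one cut. For each index $i$ in it, $\theta_m/2\le\theta_i\le\theta_m$ and $u_n-u_m=-sv_i+O(s^2)$. At a non-cut, (23) and the bound on $\Delta g_i$ give

$$-\langle\Delta G_i,v_i\rangle\ge cK\theta_i\lambda_i,\qquad\|\Delta G_i\|\le CK\theta_i\lambda_i.$$

At a cut, skewness of $Q$ gives

$$-\langle\Delta G_i,v_i\rangle=-\langle\Delta v_i,v_i\rangle=\frac{\xi_{i-1}}{\lambda_{i-1}}\|v_i\|^2>0,\qquad\|\Delta G_i\|\le C\theta_i.$$

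If $(m,n]$ consists of a single cut, the last formula gives $P>0$. Otherwise the step sizes at its non-cuts sum to at least $cs$. Summing over $i$, we obtain

$$P\ge\theta_m(cKs^2-CKs^3-Cs^2)\ge\theta_ms^2$$

for small $s_0$ and large $K$. Since $s\ge\lambda_{m+1}$ and $\langle v_m,u_m\rangle>0$, hypothesis (ii) holds with $u_\infty=0$.

Finally, $T_n\to\infty$ and $\Delta T_n\to0$. The first coordinate of $u_n$ stays within $1/10$ of $e^{-\mathrm iT_n}/\sqrt2$, so $\{u_n\}$ has no weak limit. $\square$

**Theorem 4.5.** *Fix $\mu\in(0,1/5)$, $\nu\in(0,1)$, and positive nonincreasing increments $\xi_n=O(1/n)$.*

*(i) Algorithm 1 converges weakly to a solution, for all $x_0$ and $\lambda_1$ and every solvable problem (IP) with $\nu$-Hölder $B$ in every real Hilbert space, if and only if $\nu>1/2$ and $\sum\xi_n=\infty$.*

*(ii) Let $\nu>1/2$. The same holds for all such problems with $A=\partial f$ and $B=\nabla g$, as in Section 3.2, if and only if $\sum\sqrt{\xi_n/n}=\infty$.*

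**Proof.** For (i), combine Theorem 3.7 with Examples 4.1 and 4.4. Here we use that a $1/2$-Hölder operator is $\nu$-Hölder for every $\nu\le1/2$. For (ii), combine Theorem 3.8 with Example 4.3. $\square$

## 5. Conclusion

Among positive nonincreasing increments of order $O(1/n)$, we determined which ones guarantee convergence of the perturbed reflected forward–backward algorithm on Hölder monotone inclusions. For exponents in $(1/2,1)$ they are exactly the nonsummable ones, and for exponents at most $1/2$ there are none. We have not settled convex minimization with $\nu\le1/2$, or whether Example 4.4 can always be realized in finite dimensions.
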